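# Short proofs for a simplicial partition test of copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract** The copositivity test of Sponsel, Bundfuss and Dür uses the set $\mathcal H$ of symmetric matrices that become positive semidefinite when their positive off-diagonal entries are set to zero. We prove their theorem on this set, including its convexity, directly from the definition and without M-matrix theory. We also shorten their proof that a terminating run of the test enumerates all cliques of a graph when it is applied to a copositive clique matrix with the nonnegative cone and edge bisection. Their remaining theorems are proved as well.

**Keywords** Copositive matrices · Simplicial partitions · Z-matrices · Maximum clique problem

**Mathematics Subject Classification** 15B48 · 05C69 · 90C20

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices. The copositive cone is

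$$\mathcal C=\{A\in\mathcal S: x^TAx\ge 0\text{ for all }x\ge 0\},$$

and $A$ is strictly copositive if $x^TAx>0$ for all nonzero $x\ge0$. The cone $\mathcal C$ contains the entrywise nonnegative cone $\mathcal N$ and the positive semidefinite cone $\mathcal S^+$. Deciding membership in $\mathcal C$ is co-NP-complete [5].

Bundfuss and Dür [1] test copositivity by subdividing the standard simplex until the matrix, written in the coordinates of each piece, lies in $\mathcal N$. Sponsel, Bundfuss and Dür [7] allow any set $\mathcal M\subseteq\mathcal C$ in place of $\mathcal N$. They show that $\mathcal N$ is a poor choice for the maximum clique problem, and they propose a larger set $\mathcal H$. Their Theorem 4.2 says that $\mathcal H$ is a convex cone between $\mathcal N$ and $\mathcal S^++\mathcal N$, and describes when these inclusions are strict. No result in [7] is labelled as the main theorem. We take this one to be so, since it concerns the cone behind the improved algorithm, but we prove all five theorems of that paper.

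The convexity proof in [7] rests on a monotonicity lemma for matrices with nonpositive off-diagonal entries. That lemma is obtained by perturbing to positive definite matrices, applying a theorem of Fiedler and Pták [2], and passing to a limit. Tanaka and Yoshise [8, Theorem 2.1] restate the result without a new proof, and we know of no other published proof. Ours replaces the lemma, the limit and the cited theorem by two termwise comparisons, displayed in (5) below.

Neither comparison is new by itself. The first, which replaces $x$ by its entrywise absolute value, is folklore. It is one way to see that a copositive matrix with nonpositive off-diagonal entries is positive semidefinite, a result of Li and Feng [3]; see [6, Lemma 2.7]. The second comparison is already in [7]. The simplification is that these two suffice.

Section 2 describes the test and derives its convergence conditions from the polarization identity. Section 3 treats the maximum clique problem. Section 4 proves the theorem on $\mathcal H$ and can be read independently of Sections 2 and 3. The references are given for credit only, and no proof below depends on them.

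## 2 The copositivity test

### 2.1 Setting and notation

We write $e_1,\dots,e_n$ for the unit vectors, $e$ for their sum, and $E=ee^T$. Norms are Euclidean for vectors and spectral for matrices. The support of $x$ is $\operatorname{supp}x=\{i:x_i\neq0\}$, and $|x|$ is the vector with entries $|x_i|$.

Let $\Delta^S=\{x\ge0:e^Tx=1\}$. A *simplex* $\Delta$ is the convex hull of $n$ affinely independent points of $\Delta^S$, and $V_\Delta$ is the matrix with these vertices as columns. A *partition* is a finite family of simplices that cover $\Delta^S$ and have disjoint relative interiors. For $A\in\mathcal S$ put

$$\mu=\min\{x^TAx:x\in\Delta^S\}.$$

Thus $A$ is copositive if and only if $\mu\ge0$, and strictly copositive if and only if $\mu>0$.

### 2.2 Conditions on a partition

The following statement contains Theorems 2.1 and 2.2 of [7] and the nontrivial direction of their Lemma 2.3. These extend results of [1].

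**Theorem 2.1** *Let $A\in\mathcal S$. If $\mu\ne0$, put $\varepsilon=\sqrt{2|\mu|/\|A\|}$.*

1. *If $\mathcal M\subseteq\mathcal C$ and $V_\Delta^TAV_\Delta\in\mathcal M$, then $x^TAx\ge0$ on $\Delta$. If this hypothesis holds for all simplices of a partition, then $A\in\mathcal C$.*
2. *If $\mu>0$ and $\mathcal M\supseteq\mathcal N$, then $V_\Delta^TAV_\Delta\in\mathcal M$ for every simplex $\Delta$ of diameter less than $\varepsilon$.*
3. *If $\mu<0$, then every simplex of diameter less than $\varepsilon$ that contains a point $x$ with $x^TAx=\mu$ has a vertex $v$ with $v^TAv<0$.*

*Proof* Each $x\in\Delta$ equals $V_\Delta y$ for some $y\in\Delta^S$, and $x^TAx=y^T(V_\Delta^TAV_\Delta)y$. This proves 1.

Let $u,v$ be vertices, possibly equal, of a simplex of diameter less than $\varepsilon$. Then

$$\left|u^TAv-\tfrac12(u^TAu+v^TAv)\right|=\tfrac12\left|(u-v)^TA(u-v)\right|<|\mu|. \tag{1}$$

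If $\mu>0$, this gives $u^TAv>0$, which proves 2. In case 3, the number $\mu=y^T(V_\Delta^TAV_\Delta)y$ is a convex combination of the entries $u^TAv$, so one of them is at most $\mu$. For this pair, (1) gives $u^TAu+v^TAv<0$. □

### 2.3 The algorithm and its termination

Given $A\in\mathcal S$ and $\mathcal M\subseteq\mathcal C$, the algorithm of [7] keeps a list of simplices, initially $\{\Delta^S\}$. While the list is nonempty, it removes a simplex $\Delta$ and performs the first applicable step:

1. If a vertex $v$ of $\Delta$ has $v^TAv<0$, stop with the answer "not copositive".
2. If $V_\Delta^TAV_\Delta\in\mathcal M$, *accept* $\Delta$.
3. Split $\Delta$ into two simplices and add both to the list.

If the list becomes empty, the answer is "copositive", and the accepted simplices form the *final partition*. By Theorem 2.1(1), every answer is correct.

For termination, let $n\ge2$ and assume, as in [7], that in an infinite run the largest diameter in the list would tend to zero. If $\mu>0$ and $\mathcal M\supseteq\mathcal N$, then by Theorem 2.1(2) splitting eventually ceases, so the run is finite.

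If $\mu<0$, no accepted simplex contains a minimizer. By Theorem 2.1(3), an infinite run would therefore put a simplex with a vertex satisfying $v^TAv<0$ on the list. Having positive diameter, this simplex cannot stay there forever, and its removal stops the run. So the run is finite in this case too.

## 3 The test and the maximum clique problem

Let $G$ be a simple graph on $\{1,\dots,n\}$ with adjacency matrix $A_G$ and clique number $\omega$. Put

$$Q=E-A_G,\qquad B_\lambda=\lambda Q-E.$$

We use the identity $\min_{x\in\Delta^S}x^TQx=1/\omega$ of Motzkin and Straus [4], whose classical proof we recall. Take a minimizer $x$ of smallest support. Suppose that distinct $i,j\in\operatorname{supp}x$ are nonadjacent, and put $d=e_i-e_j$. Then $d^TQd=0$, so $t\mapsto(x+td)^TQ(x+td)$ is affine. It has a local minimum at $0$ and is therefore constant. Taking $t=x_j$ gives a minimizer of smaller support, a contradiction. Hence $\operatorname{supp}x$ is a clique, and $x^TQx=\sum_i x_i^2\ge1/\omega$. The uniform vector on a maximum clique attains this bound.

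Since $x^TEx=1$ on $\Delta^S$, we obtain

$$\min_{x\in\Delta^S}x^T(B_\lambda+\rho E)x=\frac{\lambda}{\omega}-1+\rho\qquad(\lambda\ge0,\ \rho\in\mathbb R). \tag{2}$$

### 3.1 Enumeration of cliques

To *split along an edge* $\{u,v\}$ means to choose a point $z$ strictly between the vertices $u$ and $v$, and to form two halves by replacing either $u$ or $v$ with $z$. Note that $\operatorname{supp}z=\operatorname{supp}u\cup\operatorname{supp}v$.

**Theorem 3.1** ([7, Theorem 3.1]) *Let $\lambda\ge\omega$, and suppose that the algorithm terminates for $A=B_\lambda$ and $\mathcal M=\mathcal N$. Then its answer is "copositive". If every split is along an edge, then every nonempty clique $K$ of $G$ is the support of a vertex of the final partition.*

*Proof* By (2), $B_\lambda$ is copositive. So the answer is "copositive", and every generated simplex is either split or accepted.

Let $\Delta$ be the last simplex removed from the list that has a set $R$ of vertices whose supports partition $K$. It exists because $\Delta^S$ has the set $\{e_i:i\in K\}$. Suppose that $\Delta$ is split along $\{u,v\}$ at $z$. If $u$ or $v$ lies outside $R$, then one half retains all of $R$. Otherwise $(R\setminus\{u,v\})\cup\{z\}$ is such a set for either half. Both cases contradict the choice of $\Delta$, so $\Delta$ is accepted.

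Distinct $u,v\in R$ would have disjoint supports inside $K$, giving $u^TB_\lambda v=-\sum_{i,j}u_iv_j=-1$. Acceptance rules this out. Hence $R$ is a single vertex, and its support is $K$. □

The step that merges $u$ and $v$ into $z$ is taken from [7]. There it is used to build a sequence of simplices, along which both a condition on supports and the equations $u^TB_\lambda v=-1$ are maintained. Requiring the supports to be disjoint removes the second invariant, so the matrix is not tracked through the splits.

### 3.2 Shifting into the interior

**Theorem 3.2** ([7, Theorem 3.3]) *If $0\le\rho<1/\omega$, then*

$$\omega=\min\{\lambda\in\mathbb N:B_\lambda+\rho E\in\mathcal C\}.$$

*Moreover, $B_\lambda+\rho E$ is strictly copositive whenever $\lambda\ge\omega$ and $\rho>0$.*

*Proof* The value in (2) is at most $\rho-1/\omega<0$ for $0\le\lambda\le\omega-1$, and at least $\rho$ for $\lambda\ge\omega$. □

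## 4 The choice $\mathcal M=\mathcal H$

For $A\in\mathcal S$ define $S(A)\in\mathcal S$ by

$$S(A)_{ii}=A_{ii},\qquad S(A)_{ij}=\min\{A_{ij},0\}\quad(i\ne j),$$

and let $\mathcal H=\{A\in\mathcal S:S(A)\in\mathcal S^+\}$.

**Theorem 4.1** ([7, Theorem 4.2]) *The set $\mathcal H$ is a convex cone with $\mathcal N\subseteq\mathcal H\subseteq\mathcal S^++\mathcal N$. For $n\ge3$, both inclusions are strict and $\mathcal S^+\not\subseteq\mathcal H$. For $n=2$,*

$$\mathcal H=\mathcal S^+\cup\mathcal N=\mathcal S^++\mathcal N=\mathcal C.$$

The proof uses two inequalities. The off-diagonal entries of $S(A)$ are nonpositive and $x_ix_j\le|x_i||x_j|$, with equality for $i=j$. Hence

$$x^TS(A)x\ge|x|^TS(A)|x|\qquad(x\in\mathbb R^n). \tag{3}$$

Also, $\min\{a+b,0\}\ge\min\{a,0\}+\min\{b,0\}$ for real $a,b$, so

$$S(A+B)\ge S(A)+S(B)\qquad\text{entrywise}. \tag{4}$$

*Proof (of Theorem 4.1)* Let $A,B\in\mathcal H$ and $x\in\mathbb R^n$. By (3) and (4),

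$$x^TS(A+B)x\ \ge\ |x|^TS(A+B)|x|\ \ge\ |x|^TS(A)|x|+|x|^TS(B)|x|\ \ge\ 0. \tag{5}$$

Thus $A+B\in\mathcal H$. Since $S(tA)=tS(A)$ for $t\ge0$, the set $\mathcal H$ is a convex cone.

If $A\in\mathcal N$, then $S(A)$ is a nonnegative diagonal matrix, so $\mathcal N\subseteq\mathcal H$. Since $A-S(A)\in\mathcal N$ for every $A\in\mathcal S$, we also have $\mathcal H\subseteq\mathcal S^++\mathcal N$.

For $n\ge3$ we use the examples of [7], padded with zeros. Put $a=e_1-e_2$ and $b=e_1-e_2+e_3$. Then $S(aa^T)=aa^T$, so $aa^T\in\mathcal H\setminus\mathcal N$. Further, $e^TS(bb^T)e=3-4<0$, so $bb^T\in\mathcal S^+\setminus\mathcal H$.

Finally, let $n=2$ and $A\in\mathcal C$. The diagonal of $A$ is nonnegative, so either $A\in\mathcal N$ or $A=S(A)$. In the second case, (3) and copositivity give $A\in\mathcal S^+$. In both cases $A$ lies in $\mathcal H$ and in $\mathcal S^+\cup\mathcal N$. Each of these two sets is contained in $\mathcal S^++\mathcal N\subseteq\mathcal C$, so all four sets coincide. □

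## 5 Conclusion

The convexity of $\mathcal H$ is the single line (5), which needs no eigenvalues, minors, inverses or limits. The reason is that, by (3), semidefiniteness of $S(A)$ can be tested on nonnegative vectors alone, and for each such vector $x^TS(A)x$ is concave in $A$. For the clique enumeration theorem the gain is more modest: the combinatorial idea remains that of [7], but one extremal choice and one condition on supports are enough to carry it out.
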